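# The Efficient Frontier of Convex Risk Minimization in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under elliptical returns, law-invariant convex criteria share an optimal portfolio for each target return, so the criterion can be chosen for statistical accuracy. We determine what this choice can achieve when the number of assets $N$ and the sample size $T$ satisfy $N/T\to\gamma\in(0,1)$. Returns are normal scale mixtures whose radial variable and its reciprocal are square integrable, and the only constraints are the budget and the target return. We find the limiting set of out-of-sample mean–variance pairs of all portfolios that minimize some strictly risk-averse, law-invariant convex criterion, even one chosen after seeing the data. Spectral risk measures attain a dense subset of it. When the log-radial density is positive and strictly log-concave, we identify the unique score curve with least variance inflation. Under a further tail condition, met by Student and lognormal mixtures, the optimum switches at a critical ratio from bounded scores to bounded in-sample returns. If the log-radial density is also symmetric, sample mean-variance optimization is optimal at $\gamma=1/2$, and the fixed-dimensional efficiency ordering can reverse. Finally, unless returns are Gaussian, the convex frontier lies strictly inside the frontier of equivariant rules, and the gap can be arbitrarily large. The equivariant frontier is attained by model-dependent nonconvex risk measures that are law-invariant, monotone and cash-additive.

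## 1. Introduction

An axiom imposed on a decision criterion also restricts the estimators obtained by minimizing it. Convexity and law invariance are adopted in portfolio choice for economic reasons, and it is natural to ask what they cost statistically. How well can the best criterion with these properties perform? Would anything be gained by giving one of them up?

Zhou and Yuan (2026) treat a spectral risk measure as an estimating criterion for a portfolio that, under elliptical returns, does not depend on the measure. With the number of assets fixed, they characterize the most efficient spectral measure, learn it from data, and show that it can improve on mean-variance optimization (MVO) under heavy tails. They leave open whether this efficiency ordering survives when the number of assets is comparable to the sample size. In that regime estimation error no longer vanishes, so the criterion affects the limiting risk of the portfolio.

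We work with normal scale mixtures, with $N/T\to\gamma\in(0,1)$ and a radial variable satisfying $\mathbb E[\lambda^2+\lambda^{-2}]<\infty$. Portfolios face only budget and target-return constraints. There are three contributions.

First, we describe all strictly risk-averse, law-invariant convex criteria at once. In the limit, each optimizer is summarized by a monotone curve in the plane, and three scalar equations give its out-of-sample mean and variance. The description holds on a single event for all criteria, so it covers every way of selecting a criterion from the data. Conversely, spectral risk measures approximate every point allowed by the equations. Nothing is lost by restricting attention to them.

Second, we find the best curve when $\log\lambda$ has a positive, strictly log-concave density. It is unique, and it follows the zero set of
$$
k_\omega(x,p)=\mathbb E\Big[\Big((1-\omega)\lambda p-\omega\frac{x}{\lambda}\Big)\,\phi\Big(\frac x\lambda+\lambda p\Big)\Big]
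\tag{1.1}
$$
except on horizontal and vertical segments fixed by an equal-area rule. Here $\phi$ is the standard normal density and $\omega$ is determined by $\gamma$. Under a tail condition, the optimal score is bounded below a critical ratio, as robust statistics would suggest. Above that ratio the score is unbounded and the in-sample returns have a bounded limiting law. If $\log\lambda$ is symmetric, MVO is optimal at $\gamma=1/2$, although in fixed dimension it can be arbitrarily less efficient than conditional value-at-risk (CVaR). The question of Zhou and Yuan thus has a negative answer.

Third, we compute the frontier of all equivariant portfolio rules. The convex criteria reach it if and only if returns are Gaussian. Dropping convexity closes the gap, even if law invariance, monotonicity and cash additivity are kept.

These results build on several literatures. El Karoui (2010, 2013) analyzed high-dimensional MVO under elliptical returns. Ciliberti, Kondor and Mézard (2007) and Caccioli, Kondor and Papp (2018) studied CVaR optimization by the replica method. Our three equations are of the kind known for a fixed regression loss (El Karoui, 2018; Thrampoulidis, Abbasi and Hassibi, 2018; Adomaityte et al., 2024), and Celentano (2019) showed that a given symmetric convex penalty behaves like a separable one. Bean et al. (2013) found the optimal convex loss for Gaussian designs and log-concave errors. Their solution inverts one proximal map. With a random scale, one loss must serve a whole family of proximal maps, and we know of no earlier solution in that case. Optimal convex losses in fixed dimension are studied by Feng et al. (2024), and barriers for convex penalties by Celentano and Montanari (2022) and Tan, Yang and Rush (2026). The benefit of reweighting observations by their radii is well known (Tyler, 1987; Yang, Couillet and McKay, 2015).

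Our proofs start from the observation, due to Dybvig and Ross (1982), that an efficient portfolio is supported by a vector ordered like its returns. We apply Gordon's (1985) inequality to the portfolio and to this vector. The first application is a blockwise form of a Wasserstein bound of Montanari and Zhou (2022). The common ordering forces both bounds to be tight. The optimal curve comes from an area-preserving change of variables and a variation-diminishing argument (Karlin, 1968). The nonconvex criteria come from Falconer's (1986) theorem on sets with prescribed projections.

Section 2 introduces the model. Section 3 gives the general asymptotic theory, and Section 4 solves the efficiency problem. Section 5 measures the cost of convexity, and Section 6 concludes. Proofs are in the appendices.

## 2. Convex Criteria and Portfolio Estimation

### 2.1 Population Portfolios and Elliptical Returns

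Let $R$ be the $T\times N$ matrix whose rows are the returns
$$
r_i=\mu+\lambda_i\Sigma^{1/2}z_i,\qquad i=1,\dots,T,
$$
where $\Sigma\succ0$. Define
$$
\sigma_g^2=\frac1{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\qquad
\mu_g=\sigma_g^2\,\mathbf 1^\top\Sigma^{-1}\mu,\qquad
\theta=\Big(\mu^\top\Sigma^{-1}\mu-\frac{\mu_g^2}{\sigma_g^2}\Big)^{1/2}.
$$
Thus $\mu_g$ and $\sigma_g$ are the mean and scale of the global minimum-variance portfolio, and $\theta$ is the asymptotic slope of the efficient frontier.

**Assumption 1.** We have $N/T\to\gamma\in(0,1)$. The $z_i$ are i.i.d. $\mathsf N(0,I_N)$. The sequence $(\lambda_i)$ is positive, stationary, ergodic and independent of $(z_i)$. Its law does not depend on $T$, and $\mathbb E[\lambda^2+\lambda^{-2}]<\infty$. The parameters $\mu$ and $\Sigma$ may vary with $T$, with $\theta>0$ held fixed.

This allows i.i.d. radii as well as volatility clustering. For a portfolio $w$ with $\mathbf 1^\top w=1$, put
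$$
\xi(w)=\frac{w^\top\mu-\mu_g}{\theta\sigma_g},\qquad
s(w)=\frac{\sqrt{w^\top\Sigma w}}{\sigma_g},\qquad
\iota(w)=\frac{s(w)^2}{1+\xi(w)^2}.
$$
The pair $(\xi,s)$ determines the out-of-sample return distribution, and the population frontier is $s^2=1+\xi^2$. The *variance inflation* $\iota(w)$ is the variance of $w$ divided by the least variance available at the same mean.

### 2.2 Empirical Criteria

Write $\bar x$ for the average of the entries of $x\in\mathbb R^T$. A function $f:\mathbb R^T\to\mathbb R$ is *admissible* if it has three properties:

- it is convex;
- it is law-invariant, that is, invariant under permutations of the coordinates;
- it is strictly risk-averse, that is, $f(x)>f(\bar x\mathbf 1)$ for nonconstant $x$.

With $\hat\mu=R^\top\mathbf 1/T$, the empirical problem is
$$
\text{minimize } f(Rw)\quad\text{subject to}\quad \mathbf 1^\top w=1,\quad \hat\mu^\top w=\mu_0 .
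\tag{2.1}
$$
The variance is admissible, as is negative expected utility for a strictly concave utility on $\mathbb R$. So is every spectral risk measure
$$
\rho_m(-x)=\int \operatorname{CVaR}_\alpha(-x)\,dm(\alpha),\qquad m\neq\delta_0,
$$
evaluated at the empirical law of $x$. We call $m$ *interior* if its support is a compact subset of $(0,1)$. These are the measures covered by the asymptotic theory of Zhou and Yuan.

Let $\mathcal E_T$ be the set of portfolios that solve (2.1) for some admissible $f$ and some $\mu_0$. Since $f$ and $\mu_0$ are arbitrary, they may depend on the data and on the true parameters. Limits involving $\mathcal E_T$ are understood in outer probability.

### 2.3 Monotone Curves

A *curve* is a maximal set $\Gamma\subset\mathbb R^2$ in which any two points satisfy $(x-x')(p-p')\ge0$. Equivalently, it is the graph of the subdifferential of a closed proper convex loss on $\mathbb R$. The coordinate $x$ represents an in-sample return, and $p$ the score that the criterion assigns to it.

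Let $G\sim\mathsf N(0,1)$ be independent of $\lambda$. Each curve contains exactly one point $(X,P)$ with
$$
X/\lambda+\lambda P=G .
\tag{2.2}
$$
We write
$$
D(\Gamma)=\mathbb E[\lambda GP],\qquad V(\Gamma)=\mathbb E[\lambda^2P^2].
$$
These are finite by Lemma A.1, and $\mathbb E[XP]=D(\Gamma)-V(\Gamma)$.

## 3. General Asymptotic Theory

**Definition 3.1 (Attainable region).** Let $\mathcal R$ be the set of pairs $(\xi,s)$, $s>0$, for which some curve satisfies
$$
D(\Gamma)=\gamma,\qquad
\theta\,\mathbb E[P]=-\gamma\,\frac{\xi}{s},\qquad
V(\Gamma)=\gamma\Big(1-\frac{1+\xi^2}{s^2}\Big).
\tag{3.1}
$$

**Theorem 3.2 (All convex criteria).** *Under Assumption 1, the set $\mathcal R$ is closed and nonempty, and the following hold.*

*(a) For every $\bar s<\infty$,*
$$
\sup_{w\in\mathcal E_T,\ s(w)\le\bar s}\operatorname{dist}\big((\xi(w),s(w)),\,\mathcal R\big)\xrightarrow{p}0,
$$
*where an empty supremum is zero.*

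*(b) For each $(\xi,s)$ in a dense subset of $\mathcal R$, there are an interior spectral measure $m$ and a number $\nu$, neither depending on $T$, with the following property. For the criterion $\rho_m$ and the target $\mu_0=\mu_g+\sigma_g\nu$, problem (2.1) has solutions, and $(\xi(w),s(w))\xrightarrow{p}(\xi,s)$ uniformly over them.*

Part (a) requires neither smoothness of the criterion nor uniqueness of its minimizer. Together, the two parts show that a convex criterion chosen with hindsight does no better than fixed spectral risk measures.

By (3.1), the variance inflation associated with a curve is
$$
\iota=\gamma\big/\,\mathbb E[XP].
\tag{3.2}
$$
This suggests maximizing $\mathbb E[XP]$ over curves with $D(\Gamma)=\gamma$, which we do next.

## 4. Optimal Convex Criteria

**Assumption 2.** The variable $\log\lambda$ has a positive, strictly log-concave density $\psi$ on $\mathbb R$.

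Student returns with more than two degrees of freedom and lognormal mixtures satisfy the conditions on $\lambda$ in both assumptions.

### 4.1 The Efficiency-Optimal Curve

Let $\Gamma$ be a curve that is symmetric about the origin and meets the open positive quadrant. There it is parametrized by $t=xp\in(0,\infty)$. For $\omega\in(0,1)$, put
$$
M(t)=\int_0^t k_\omega\big(x(t'),p(t')\big)\,dt',
$$
with $k_\omega$ as in (1.1). We call $\Gamma$ *$\omega$-balanced* if $M(\infty)=0$, the curve is vertical on every interval where $M>0$, and it is horizontal on every interval where $M<0$. In particular, it is balanced if $k_\omega$ vanishes along it.

**Theorem 4.1 (Optimal curve).** *Suppose Assumptions 1 and 2 hold.*

*(a) For each $\omega\in(0,1)$ there is exactly one $\omega$-balanced curve $\Gamma_\omega$. The map $\omega\mapsto D(\Gamma_\omega)$ is an increasing homeomorphism of $(0,1)$.*

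*(b) Choose $\omega$ with $D(\Gamma_\omega)=\gamma$, and let $(X_*,P_*)\in\Gamma_\omega$ solve (2.2). Then $\Gamma_\omega$ is the unique maximizer of $\mathbb E[XP]$ subject to $D(\Gamma)=\gamma$, and*
$$
\inf_{w\in\mathcal E_T}\iota(w)\xrightarrow{p}\iota_*(\gamma;\lambda):=\frac{\gamma}{\mathbb E[X_*P_*]} .
$$
*Interior spectral measures attain limits arbitrarily close to $\iota_*$.*

*(c) If $w_T\in\mathcal E_T$ and $\iota(w_T)\xrightarrow{p}\iota_*$, then $\xi(w_T)\xrightarrow{p}0$. Moreover, the empirical law of $w_T^\top(r_i-\mu)/(w_T^\top\Sigma w_T)^{1/2}$, $i\le T$, converges weakly in probability to the law of $X_*$.*

### 4.2 Duality and a Phase Transition

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold.*

*(a) The optimal curves for $(\gamma,\lambda)$ and $(1-\gamma,1/\lambda)$ are reflections of each other in the diagonal, and*
$$
\frac{\iota_*(\gamma;\lambda)}{\gamma}=\frac{\iota_*(1-\gamma;1/\lambda)}{1-\gamma}.
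$$

*(b) Suppose also that $\psi$ is continuously differentiable and that, for some $A<\infty$ and all $l$,*
$$
-Ae^{2l}\le\psi'(l)/\psi(l)\le Ae^{-2l}.
\tag{4.1}
$$
*Put $\gamma_c=D(\Gamma_{1/2})$. If $\gamma<\gamma_c$, then $P_*^2\le A/(1-2\omega)$ and $X_*$ is unbounded. If $\gamma>\gamma_c$, then $X_*^2\le A/(2\omega-1)$ and $P_*$ is unbounded.*

Reflection in the diagonal replaces a loss by its Legendre conjugate. Condition (4.1) holds for lognormal mixtures. It also holds for Student returns, where $\psi'/\psi$ is a positive multiple of $e^{-2l}-1$. In these models the loss belonging to the optimal curve is Lipschitz below $\gamma_c$. Above $\gamma_c$ it is infinite outside a bounded interval.

**Example.** Let $\psi(l)\propto\exp(-\beta\cosh 2l)$ with $\beta>0$, which gives generalized hyperbolic returns. Apart from the factor $e^{-xp}$, the weight in (1.1) is proportional to $\exp\{-\frac12(\beta+p^2)e^{2l}-\frac12(\beta+x^2)e^{-2l}\}$. This function is symmetric about the point where $e^{4l}=(\beta+x^2)/(\beta+p^2)$. Hence $k_\omega$ vanishes exactly when
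$$
(1-\omega)\frac{p}{\sqrt{\beta+p^2}}=\omega\frac{x}{\sqrt{\beta+x^2}} .
$$
This equation defines a curve, which is therefore $\Gamma_\omega$.

### 4.3 Comparison with Sample Mean-Variance Optimization

**Corollary 4.3.** *Suppose Assumptions 1 and 2 hold, $\psi$ is even, and $\gamma=1/2$. Then the optimal curve is the diagonal, and*
$$
\iota_*=\frac{2}{\mathbb E[\operatorname{sech}^2(\log\lambda)]}.
$$
*Sample MVO with target $\mu_g$ attains this value. For each interior spectral measure there is a $\delta>0$ such that, with probability tending to one, its portfolios have $\iota\ge\iota_*+\delta$ at every target.*

Take i.i.d. radii with $\log\lambda\sim\mathsf N(0,\sigma^2)$ and the target $\mu_g$. In fixed dimension, the covariance coefficients of Zhou and Yuan are
$$
I(\delta_{1/2};0)=\frac\pi2\,\frac{\mathbb E[\lambda^2]}{\mathbb E[\lambda]^2}=\frac\pi2e^{\sigma^2},
\qquad
J(0)=\frac{\mathbb E[\lambda^4]}{\mathbb E[\lambda^2]^2}=e^{4\sigma^2},
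$$
for $\operatorname{CVaR}_{1/2}$ and MVO respectively. The advantage of CVaR is unbounded as $\sigma\to\infty$. At $N/T\to1/2$, MVO is strictly better for every $\sigma>0$.

## 5. The Statistical Cost of Convexity

Call a rule $\hat w$ with $\mathbf 1^\top\hat w=1$ *equivariant* if $R\hat w$ is a measurable function of the affine space $\{Rw:\mathbf 1^\top w=1\}$. Such a rule is unaffected by repackaging the assets into $N$ linearly independent funds. The class includes minimizers of arbitrary functions of $Rw$, with ties broken measurably by $Rw$. It excludes shrinkage toward a prespecified portfolio. Put
$$
\Theta=\theta^2\,\mathbb E[\lambda^{-2}],\qquad
s_0(\xi)=\sqrt{\frac{1+(1+\gamma/\Theta)\,\xi^2}{1-\gamma}} .
$$

**Theorem 5.1 (Cost of convexity).** *Suppose Assumption 1 holds.*

*(a) Every sequence of equivariant rules satisfies $s(\hat w)\ge(1-o_p(1))\,s_0(\xi(\hat w))$.*

*(b) If $\lambda$ is constant, then $\mathcal R$ contains the graph of $s_0$. Otherwise $s>s_0(\xi)$ at every point of $\mathcal R$.*

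*(c) For every $\xi\in\mathbb R$ there are a number $\nu$ and Lipschitz, law-invariant, strictly risk-averse functions $f_T$ on $\mathbb R^T$ with the following properties. Each $f_T$ is nonincreasing and satisfies $f_T(x+c\mathbf 1)=f_T(x)-c$. For the target $\mu_0=\mu_g+\sigma_g\nu$, problem (2.1) has solutions with probability tending to one, and $(\xi(w),s(w))\xrightarrow{p}(\xi,s_0(\xi))$ uniformly over them.*

The gap in (b) can be arbitrarily large. In the lognormal example at $\gamma=1/2$, the best convex criterion has inflation $\iota_*\sim\sqrt{2\pi}\,\sigma$ as $\sigma\to\infty$. The risk measures in (c) attain inflation $2$.

Part (c) is an existence result. Its criteria depend on $T$ and on the model, as the convex criteria in Theorem 3.2(a) were allowed to, and they are not meant for computation. They reproduce a weighted least-squares rule given explicitly in Appendix C.

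## 6. Conclusion

In the proportional regime studied here, spectral risk measures exhaust what admissible convex criteria can achieve. The best criterion depends qualitatively on $N/T$, and fixed-dimensional comparisons can point the wrong way. For non-Gaussian scale mixtures, a loss remains that no selection among these criteria removes, and it disappears when convexity is dropped.

Several questions remain. The balanced-curve solution concerns the point of least inflation, and elsewhere the boundary of $\mathcal R$ is described only through (3.1). We have not treated short-sale constraints or shrinkage. We also do not know how much of the gap a regular nonconvex criterion, such as a fixed distortion risk measure, can close.

## Appendix A. Proofs for Section 3

On $\mathbb R^T$ write $\langle x,y\rangle=x^\top y/T$ and $\|x\|^2=\langle x,x\rangle$. Euclidean norms are denoted by $|\cdot|$.

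Rotate $\mathbb R^N$ so that $\sigma_g\Sigma^{-1/2}\mathbf 1=e_1$ and $\Sigma^{-1/2}\mu=(\mu_g/\sigma_g)e_1+\theta e_2$. A portfolio then corresponds to $v=\Sigma^{1/2}w/\sigma_g=(1,\xi,v_\perp)$ with $|v|=s$. Its standardized return vector is
$$
x(w):=\frac{Rw-\mu_g\mathbf 1}{\sigma_g}=\theta\xi\mathbf 1+\Lambda Zv .
\tag{A.1}
$$
Here $\Lambda=\operatorname{diag}(\lambda_i)$, and $Z=[Z_1,Z_2,Z_\perp]$ is a standard Gaussian matrix with first two columns $Z_1,Z_2$.

### A.1 Auxiliary Lemmas

Curves are exactly the sets $\{(\tau-j(\tau),j(\tau)):\tau\in\mathbb R\}$ with $j$ nondecreasing and 1-Lipschitz (Minty, 1962). Convergence of curves means pointwise convergence of $j$.

**Lemma A.1.**

*(a) The variables $X/\lambda$ and $\lambda P$ are square integrable, and $D$, $V$ and $\mathbb E[P]$ are continuous in $\Gamma$. The curves meeting a given compact set form a compact family.*

*(b) If $0<D(\Gamma)<1$, then $X$ and $P$ are nonconstant and $\operatorname{Cov}(X,P)>0$.*

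*(c) Every curve with $D=\gamma$ is a limit of curves with $D=\gamma$ whose function $j$ is constant near $+\infty$ and near $-\infty$.*

*Proof.* (a) If $(x-x_0)(p-p_0)\ge0$, then $(x-x_0)/\lambda$ and $\lambda(p-p_0)$ have the same sign. Therefore
$$
|x/\lambda|+|\lambda p|\le|x/\lambda+\lambda p|+2|x_0|/\lambda+2\lambda|p_0|.
\tag{A.2}
$$
The map $\tau\mapsto(\tau-j(\tau))/\lambda+\lambda j(\tau)$ has slope at least $\min(\lambda,1/\lambda)$. So (2.2) has a unique solution, which is continuous in $(\lambda,G,j)$. Apply (A.2) with $(x_0,p_0)=(-j(0),j(0))$, dominated convergence, and the Arzelà–Ascoli theorem.

(b) A constant $P$ gives $D=0$, and a constant $X$ gives $D=1$. Nonconstant comonotone variables have positive covariance.

(c) Gaussian integration by parts gives $D=\mathbb E[\partial_G(\lambda P)]$, and the derivative lies in $[0,1]$. Replacing $j(\tau)$ by $j(\tau\wedge\tau_0)$ therefore strictly decreases $D$ whenever it changes $j$. Let $\tau_0$ increase to the supremum of the values for which it changes $j$. This gives curves converging to $\Gamma$ with $D<\gamma$. The same operation on $\tau-j(\tau)$ gives curves converging to $\Gamma$ with $D>\gamma$. By (a), the strict inequalities persist when both functions are made constant beyond the ends of a sufficiently long interval. Some convex combination of the two functions then has $D=\gamma$. ∎

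Round $\log\lambda_i$ down to a multiple of $1/\log T$, and call the resulting radius $\tilde\lambda_i$. Indices with equal $\tilde\lambda_i$ form a *block*. The ergodic theorem gives $\max_{i\le T}\lambda_i^{\pm2}=o(T)$ almost surely, so there are $O(\log^2T)$ blocks.

Let $y^\uparrow$ denote $y$ sorted increasingly within blocks. Sorting is a contraction. Put $q=\mathbb E[\zeta^\uparrow\mid\Lambda]$, where $\zeta$ is an independent standard Gaussian vector. The average variance of the order statistics of $n$ standard normals tends to zero with $n$, and all but $o(T)$ indices lie in large blocks. Thus $\|\zeta^\uparrow-q\|\xrightarrow{p}0$. Consequently, the empirical law of $(\tilde\lambda_i,q_i)$ converges in probability to the law of $(\lambda,G)$, together with the second moments of $\lambda$, $1/\lambda$ and $G$.

We use Gordon's (1985) inequality in the following form. If $W,g,h$ have independent standard normal entries, $a_i,b_j$ are unit vectors and $c_{ij}$ are constants, then
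$$
\mathbb E\min_i\max_j\,(a_i^\top Wb_j+c_{ij})\ge\mathbb E\min_i\max_j\,(a_i^\top g+b_j^\top h+c_{ij}).
$$
By continuity this extends from finite to compact families.

**Lemma A.2.** *For each $\varepsilon>0$, both statements below hold with probability tending to one.*

*(a) Every unit vector $v=(u,v_\perp)$, $u\in\mathbb R^2$, satisfies $\|(Zv)^\uparrow-q\|\le\sqrt\gamma\,|v_\perp|+\varepsilon$.*

*(b) Every $d$ with $\|d\|=1$ and $Z_\perp^\top d=0$ satisfies $\langle d^\uparrow,q\rangle\ge\sqrt{\gamma+|a|^2}-\varepsilon$, where $a=(\langle Z_1,d\rangle,\langle Z_2,d\rangle)$.*

*Proof.* Condition on $\Lambda$. Fix $u$ with $|u|\le1$, put $b=\sqrt{1-|u|^2}$, and let $S_u$ be the set of unit vectors with first two coordinates $u$. For a sorted vector $y$, let $O_y$ be its orbit under permutations within blocks. Define
$$
F_1=\min_{v\in S_u,\ x\in O_y}\|Zv-x\|,\qquad
F_2=\min_{d\in O_y}\max_{v\in S_u}\big(-\langle d,Zv\rangle\big),
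$$
with $\|y\|\le3$ for $F_1$ and $\|y\|=1$ for $F_2$. Write the norm in $F_1$ as a maximum over unit vectors. Gordon's and Jensen's inequalities give, uniformly in $(u,y)$,
$$
\mathbb EF_1\ge\|q-y\|-\sqrt\gamma\,b-o(1),\qquad
\mathbb EF_2\ge-\langle y,q\rangle+\sqrt\gamma\,b-o(1).
\tag{A.3}
$$
Each $F_i$ is $T^{-1/2}$-Lipschitz in $Z$. It falls $\varepsilon$ below its mean with probability at most $e^{-T\varepsilon^2/2}$.

Round the entries of $y$ down to multiples of $\varepsilon$. They take $O(\sqrt T/\varepsilon)$ values, and a sorted vector is determined by the multiplicity of each value in each block. Both sets of sorted vectors therefore have $\varepsilon$-nets of size $e^{o(T)}$. Take a union bound over these nets and a finite net of pairs $(u,b)$. On the event $\|Z\|_{\rm op}\le3\sqrt T$, all quantities are Lipschitz in $(u,b,y)$ with an absolute constant. So, with probability tending to one, $F_1$ and $F_2$ themselves satisfy the bounds in (A.3) for all $(u,y)$, up to $C\varepsilon$.

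For (a), take $y=(Zv)^\uparrow$, so that $F_1=0$. For (b), take $y=d^\uparrow$, so that $F_2\le-a^\top u$. This gives $\langle d^\uparrow,q\rangle\ge a^\top u+\sqrt\gamma\,b-C\varepsilon$. Maximize over $u$ and rescale $\varepsilon$. ∎

Choose events $\Omega_T$ with $\mathbb P(\Omega_T)\to1$ on which Lemma A.2 and the convergence of the empirical law hold at deterministic rates. Require also that $\|Z\|_{\rm op}\le3\sqrt T$ and that $[R,\mathbf 1]$ have full column rank. The rest of this appendix concerns arbitrary realizations in $\Omega_T$.

Let $w\in\mathcal E_T$. Optimality gives a subgradient $c\in\partial f(Rw)$ and a scalar $\eta$ such that $p=c+\eta\mathbf 1$ satisfies $R^\top p\in\operatorname{span}(\mathbf 1)$. By (A.1),
$$
Z_\perp^\top\Lambda p=0,\qquad \theta\bar p+\langle Z_2,\Lambda p\rangle=0 .
\tag{A.4}
$$
Apply the subgradient inequality to $Rw$ with two coordinates exchanged. It shows that $p$ and $Rw$ are comonotone. Moreover $p\ne0$, since a constant $c$ would give $f(\overline{Rw}\,\mathbf 1)\ge f(Rw)$, and $Rw$ is nonconstant.

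**Lemma A.3.** *Take $w_T\in\mathcal E_T$ along any subsequence, and put $X^T=\Lambda Zv/s$. There are positive multiples $P^T$ of the vectors $p$, a curve $\Gamma$, and a further subsequence along which:*

- *$(1/s,\xi/s)$ converges to some $u=(u_1,u_2)$;*
- *the empirical law of $(\lambda_i,X^T_i,P^T_i)$ converges to the law of $(\lambda,X,P)$;*
- *the squares of $X^T_i/\lambda_i$ and $\lambda_iP^T_i$ are uniformly integrable under the empirical laws.*

*Furthermore,*
$$
D(\Gamma)=\gamma,\qquad\theta\,\mathbb E[P]=-\gamma u_2,\qquad V(\Gamma)=\gamma(1-|u|^2).
\tag{A.5}
$$

*Proof.* For now let $u=(1/s,\xi/s)$, $b=\sqrt{1-|u|^2}$ and $y=Zv/s$. Scale $p$ so that $d=\Lambda p$ has $\|d\|=1$. Define $a$ as in Lemma A.2, and put $n=\sqrt{\gamma+|a|^2}\in[\sqrt\gamma,4]$. By (A.4), $\langle d,y\rangle=a^\top u$.

Since $X^T$ and $p$ are comonotone, one ordering of each block sorts both. Let $g$ be $q$ arranged in that ordering. The same ordering sorts $(X^T_i/\tilde\lambda_i)$ and $(\tilde\lambda_ip_i)$, which are within $o(1)$ of $y$ and $d$ in norm. Lemma A.2 and two applications of the Cauchy–Schwarz inequality give
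$$
\sqrt\gamma\,b+o(1)\ \ge\ \|g-y\|\ \ge\ \langle d,g-y\rangle\ \ge\ n-a^\top u-o(1)\ \ge\ \sqrt\gamma\,b-o(1).
$$
Every inequality is therefore tight up to $o(1)$. Hence
$$
\|g-y-\sqrt\gamma\,b\,d\|=o(1),\qquad
\langle d,g\rangle=n+o(1),\qquad
(u,b)=(a,\sqrt\gamma)/n+o(1).
$$
In particular, $b$ is bounded away from zero. Set $P^T=\sqrt\gamma\,b\,p$. Using (A.4), we obtain $\|g-\Lambda^{-1}X^T-\Lambda P^T\|=o(1)$ and
$$
\langle g,\Lambda P^T\rangle=\gamma+o(1),\qquad
\theta\,\overline{P^T}=-\gamma u_2+o(1),\qquad
\|\Lambda P^T\|^2=\gamma b^2 .
\tag{A.6}
$$

The averages of $\lambda_i^{\pm2}$, $y_i^2$ and $d_i^2$ are bounded. So the empirical laws of $(\lambda_i,g_i,X_i^T,P_i^T)$ are tight, and some point $(X^T_i,P^T_i)$ lies in a fixed bounded set. Using that point in (A.2) proves uniform integrability. In any weak limit, the first two coordinates are distributed as $(\lambda,G)$ and (2.2) holds. The last two have monotone support, which we extend to a curve $\Gamma$. Passing to the limit in (A.6) gives (A.5). ∎

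### A.2 Proof of Theorem 3.2

The line $p=\kappa x$ with $\mathbb E[\kappa\lambda^2/(1+\kappa\lambda^2)]=\gamma$ has $D=\gamma$, $\mathbb E[P]=0$ and $V<\gamma$. Thus $\mathcal R$ is nonempty. Every curve satisfying (3.1) has $V\le1$ and $\mathbb E[(X/\lambda)^2]=1-2\gamma+V\le1$, so it meets a fixed compact set. Lemma A.1(a) shows that $\mathcal R$ is closed.

If (a) failed, there would be portfolios along a subsequence with $s\le\bar s$ that stay a fixed distance from $\mathcal R$. Lemma A.3 gives a limit with $u_1\ge1/\bar s$, and then (A.5) is (3.1). This is a contradiction. We turn to (b).

**Limits of spectral minimizers.** Let $Q$ be bounded, nondecreasing and nonconstant on $(0,1)$. Put $f_Q(Y)=\int_0^1Q(\alpha)Q_Y(\alpha)\,d\alpha$, where $Q_Y$ is the quantile function of $Y$. For a vector, use its empirical law. Positive affine changes of $Q$ do not affect the solutions of (2.1). Solutions exist because $f_Q(x)-f_Q(\bar x\mathbf 1)$ is a positive, positively homogeneous function of $x-\bar x\mathbf 1\neq0$.

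An interior spectral measure with spectrum $\varphi$ has this form, with $Q(\alpha)=-\varphi(1-\alpha)$. Conversely, suppose $Q$ is constant near $0$ and near $1$. Then the probability density $\varphi(\alpha)\propto\max Q-Q(1-\alpha)$ is the spectrum of the interior measure $dm=(1-\alpha)\,d\varphi$.

For a minimizer of $f_Q$, we have $P^T=\kappa_Tc^T+\eta_T\mathbf 1$ with $\kappa_T>0$. Here $\langle c^T,x\rangle\le f_Q(x)$ for all $x$, with equality at $Rw$. Testing on $\pm\mathbf 1$ and on signed coordinate vectors shows that $c^T$ has average $\int Q$ and uniformly bounded entries. Equality also holds at $X^T$, which is a positive affine image of $Rw$.

Take a limit as in Lemma A.3, jointly with $c^T$, and denote it by $u'$ and $(\lambda,G,X',P',C')$. Then
$$
\mathbb E[C']=\textstyle\int Q,\qquad\mathbb E[C'X']=f_Q(X').
$$
Since $X'$ and $Q$ are nonconstant, $\operatorname{Cov}(C',X')>0$. So $C'$ is nonconstant, and tightness of $P^T$ forces $(\kappa_T,\eta_T)$ to be bounded. As $P'$ is nonconstant,
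$$
P'=\kappa C'+\eta\quad\text{for some }\kappa>0\text{ and }\eta\in\mathbb R .
\tag{A.7}
$$

**Choice of the criterion.** By Lemma A.1(a,c), a dense subset of $\mathcal R$ arises from curves whose function $j$ is constant near $\pm\infty$. Fix such a curve $\Gamma$ and its point $(\xi,s)$, and put $u=(1/s,\xi/s)$. Let $Q$ be the quantile function of $P$. It is bounded, nonconstant, and constant near $0$ and $1$. Set $\nu=\theta\xi+s\,\mathbb E[X]$.

Take any limit of minimizers as above. Realize $(X,P)\in\Gamma$ from the same $(\lambda,G)$. The definition of $\nu$ and the target constraint give
$$
\mathbb E[X]=\nu u_1-\theta u_2,\qquad\mathbb E[X']=\nu u_1'-\theta u_2' .
\tag{A.8}
$$

**Identification of the limit.** The rearrangement inequality gives $\mathbb E[PX']\le f_Q(X')=\mathbb E[C'X']$. We also have $\mathbb E[C'X]\le f_Q(X)=\mathbb E[PX]$. To see this, apply $\langle c^T,x\rangle\le f_Q(x)$ to the vector of values of $X$ at $(\lambda_i,g_i)$, and pass to the limit using (A.2). By (A.7),
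$$
\operatorname{Cov}(P',X')\ge\kappa\operatorname{Cov}(P,X'),\qquad
\operatorname{Cov}(P',X)\le\kappa\operatorname{Cov}(P,X).
\tag{A.9}
$$

Let $b=\sqrt{1-|u|^2}$ and $K=\gamma u_1-\nu\,\mathbb E[P]$, and define $b'$ and $K'$ likewise. Put $\delta=1-u^\top u'-bb'\ge0$. By (A.5) and Cauchy–Schwarz,
$$
\mathbb E[PX']=\mathbb E[\lambda P(G-\lambda P')]\ge\gamma(1-bb').
$$
Combining this with (A.5) and (A.8) yields
$$
\operatorname{Cov}(P,X')\ge\gamma\delta+u_1'K,\qquad\operatorname{Cov}(P,X)=u_1K .
$$
The same relations hold with primed and unprimed quantities exchanged. Since $u_1,u_1'\ge0$, Lemma A.1(b) shows that $u_1,u_1',K,K'$ are all positive.

The first inequality in (A.9) now gives $K'\ge\kappa K$. The second gives $\gamma\delta+u_1K'\le\kappa u_1K$. Hence $\delta=0$, so $u'=u$. Every sequence of minimizers thus converges to $(\xi,s)$. ∎

## Appendix B. Proofs for Section 4

### B.1 A Single-Crossing Lemma

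On the open positive quadrant, use the coordinates
$$
(x,p)=(\sqrt t\,e^{-h},\sqrt t\,e^{h}),\qquad dx\,dp=dt\,dh,
$$
and write $k(t,h)$ for $k_\omega(x,p)$. With $g=x/\lambda+\lambda p\ge2\sqrt t$, we have
$$
|k(t,h)|\le\mathbb E[g\phi(g)]\le Ce^{-t}.
\tag{B.1}
$$

**Lemma B.1.** *Suppose Assumption 2 holds. Let $\{(t,H(t)):t\in I\}$ describe a horizontal or vertical segment in the $(x,p)$-plane, possibly unbounded. Put $K(h)=\int_Ik(t,H(t)+h)\,dt$. If $K(0)\ge0$, then $K(h)>0$ for all $h>0$. If $K(0)\le0$, then $K(h)<0$ for all $h<0$. The same holds at a single point, with $K(h)=k(t,H+h)$.*

*Proof.* We have $K(h)=\int\psi(l-h)\chi(l)\,dl$, where
$$
\chi(l)=\int_I\big((1-\omega)e^lp-\omega e^{-l}x\big)\,\phi(e^{-l}x+e^lp)\,dt .
$$
For a single point, omit the integral over $I$. We claim that $\chi$ is a positive function times a continuous, strictly increasing function. This is clear for a point.

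On a horizontal segment, put $a=(e^lp)^{-2}$. Let $n(t)\propto e^{-t-at^2/2}$ be a probability density on $I$, with mean $\bar t(a)$. Then $\chi$ is a positive multiple of $1-\omega-\omega a\bar t(a)$. On a vertical segment, put $a=(e^l/x)^2$. Then $\chi$ is a positive multiple of $(1-\omega)a\bar t(a)-\omega$. In both cases it suffices to show that $a\bar t(a)$ is strictly increasing.

Let $r(t)=\int_t^{\sup I}(t'-\bar t\,)\,n(t')\,dt'$. Differentiating and integrating by parts,
$$
\frac{d}{da}\big(a\bar t\,\big)=\bar t-\frac a2\operatorname{Cov}_n(t,t^2)=\int_It\,\big(n(t)-ar(t)\big)\,dt .
$$
The function $n-ar$ has derivative $-(1+a\bar t\,)n<0$ and a nonnegative limit at $\sup I$. It is therefore positive inside $I$, which proves the claim.

If $\chi$ has no zero, the lemma is immediate. Otherwise let $l_0$ be its zero. For $h>0$, strict log-concavity makes $\psi(l-h)/\psi(l)$ strictly increasing in $l$. Hence $K(h)>K(0)\,\psi(l_0-h)/\psi(l_0)$. For $h<0$ the inequality is reversed. ∎

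### B.2 Proof of Theorem 4.1

Consider the functional
$$
\mathcal L_\omega(\Gamma)=\mathbb E[(\lambda P-\omega G)^2]=V(\Gamma)-2\omega D(\Gamma)+\omega^2 .
$$
We show that it has a unique minimizer, and that this minimizer is the only $\omega$-balanced curve.

**Reduction to one quadrant.** A curve that misses the origin passes through the open second or fourth quadrant. Replace that part by segments of the axes. This clips $\lambda P$ to the interval between $0$ and $G$, which strictly lowers $\mathcal L_\omega$. By Lemma A.1(a), a minimizer exists, and every minimizer contains the origin.

The two halves of such a curve correspond to $G>0$ and $G<0$. They solve separate, mirror-image problems, so we study the first. The ray $p=\kappa x$ costs $\frac12\mathbb E[(\kappa\lambda^2/(1+\kappa\lambda^2)-\omega)^2]$. Since $\mathbb E[\lambda^{\pm2}]<\infty$, this is less than the cost $\omega^2/2$ of the horizontal half-axis for small $\kappa$, and less than the cost $(1-\omega)^2/2$ of the vertical half-axis for large $\kappa$. So an optimal half meets the open quadrant.

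The halves that meet the open quadrant correspond exactly to graphs $h=H(t)$, $t>0$, with $H$ locally Lipschitz and
$$
|H'(t)|\le\frac1{2t}.
$$
The graph is joined to the origin along an axis if necessary. Slope $1/(2t)$ means that the curve is vertical, and slope $-1/(2t)$ means that it is horizontal. The set of feasible $H$ is convex.

**An area formula.** For fixed $\lambda$, the map $(x,p)\mapsto(g,\delta)=(x/\lambda+\lambda p,\lambda p)$ has Jacobian one. It sends a curve to the graph of $g\mapsto\lambda P$. The difference between two costs is thus the signed integral of $2(\delta-\omega g)\phi(g)$ over the region between the curves. In the $(x,p)$-plane this region does not depend on $\lambda$. Averaging over $\lambda$ gives
$$
\operatorname{cost}(H_1)-\operatorname{cost}(H)=2\int_0^\infty\!\!\int_{H(t)}^{H_1(t)}k(t,h)\,dh\,dt .
\tag{B.2}
$$
Fubini's theorem applies by (B.1) and the bound $|H_1-H|\le C+|\log t|$.

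**Minimizers are balanced.** Let $H$ be optimal, and let $H_1$ be feasible with $H_1-H$ bounded. Differentiating (B.2) along the segment from $H$ to $H_1$ gives
$$
\int_0^\infty M'(t)\,\big(H_1(t)-H(t)\big)\,dt\ge0 .
$$
Taking $H_1=H\pm1$ yields $M(\infty)=0$. Next take $H_1'=\operatorname{sgn}(M)/(2t)$ on a compact interval $I\subset(0,\infty)$, and $H_1'=H'$ elsewhere. Integration by parts gives $\int_I\big(|M|/(2t)-MH'\big)\,dt\le0$. The integrand is nonnegative, so $H'=\operatorname{sgn}(M)/(2t)$ almost everywhere on $\{M\ne0\}$. This is the balance condition.

**A balanced curve is the unique minimizer.** Let $H$ be balanced, and let $H_1\ne H$ be feasible. For $h>0$, suppose the open set $E_h=\{H_1-H>h\}$ is nonempty. We claim that
$$
\int_{E_h}k(t,H(t)+h)\,dt>0 .
\tag{B.3}
$$
Split $E_h$ into three kinds of pieces.

- On $\{M=0\}$, we have $k(t,H(t))=M'(t)=0$ almost everywhere.
- On a component of $\{M>0\}$, the curve is vertical and $H_1-H$ is nonincreasing. So $E_h$ meets the component in an initial interval, over which $\int M'\ge0$.
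- On a component of $\{M<0\}$, the curve is horizontal and $H_1-H$ is nondecreasing. So $E_h$ meets the component in a terminal interval, over which again $\int M'\ge0$.

Lemma B.1 applies to each piece and proves (B.3). The same argument shows that, for $h<0$, the corresponding integral over $\{H_1-H<h\}$ is negative when that set is nonempty. Integrating over $h$ makes (B.2) strictly positive. So $\mathcal L_\omega$ has a unique minimizer $\Gamma_\omega$, which is symmetric and is the only $\omega$-balanced curve.

**Dependence on $\omega$.** Compactness and uniqueness make $\Gamma_\omega$ continuous in $\omega$. Adding the optimality inequalities at two values of $\omega$ shows that $D(\Gamma_\omega)$ is nondecreasing. If two values gave the same $D$, they would give the same $V$ and hence the same curve. This is impossible, because for a fixed curve $M(\infty)$ is strictly decreasing in $\omega$. Finally, comparison with the two axes gives
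$$
|D(\Gamma_\omega)-\omega|\le\mathcal L_\omega(\Gamma_\omega)^{1/2}\le\min(\omega,1-\omega).
$$
This proves (a).

**Statistical conclusions.** Among curves with $D=\gamma$, minimizing $\mathcal L_\omega$ is the same as maximizing $\mathbb E[XP]=\gamma-V$. So $\Gamma_\omega$ is the unique maximizer.

Along any sequence in $\mathcal E_T$, the limits in Lemma A.3 satisfy
$$
\lim 1/\iota(w_T)=|u|^2=\mathbb E[XP]/\gamma\le1/\iota_* .
$$
Symmetry gives $\mathbb E[P_*]=0$, so $(0,\sqrt{\iota_*})\in\mathcal R$. Theorem 3.2(b) supplies the matching upper bound, which proves (b). If $\iota(w_T)\to\iota_*$, every limiting curve must be $\Gamma_\omega$. Then $u_2=0$ and $u_1>0$, and Lemma A.3 gives (c). ∎

### B.3 Proof of Theorem 4.2

(a) The substitution $(X,P,\lambda)\mapsto(P,X,1/\lambda)$ preserves (2.2) and $\mathbb E[XP]$. It sends $D$ to $1-D$ and $\mathcal L_\omega$ to $\mathcal L_{1-\omega}$. The claim follows from Theorem 4.1.

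(b) Fix $x,p>0$. Put $l=\log\lambda$ and $g=e^{-l}x+e^lp$, and let $\bar\Phi$ be the standard normal tail function. Since $\partial_lg=\lambda p-x/\lambda$, integration by parts gives
$$
2k_\omega(x,p)=\mathbb E\Big[\frac{\psi'(l)}{\psi(l)}\,\bar\Phi(g)\Big]+(1-2\omega)\,\mathbb E[g\phi(g)] .
$$
Mills' inequality gives $g\phi(g)>g^2\bar\Phi(g)>\lambda^2p^2\bar\Phi(g)$. If $\gamma<\gamma_c$, then $\omega<1/2$, and (4.1) implies
$$
2k_\omega(x,p)>\big((1-2\omega)p^2-A\big)\,\mathbb E[\lambda^2\bar\Phi(g)] .
$$
So $k_\omega>0$ above the level $p_0=\sqrt{A/(1-2\omega)}$. If $\Gamma_\omega$ rose above $p_0$, truncating it there would lower the cost, by (B.2). Hence $|P_*|\le p_0$. A curve is unbounded, so $X_*$ is unbounded. Condition (4.1) is invariant under $\lambda\mapsto1/\lambda$, and the case $\gamma>\gamma_c$ follows from the substitution in (a). ∎

### B.4 Proof of Corollary 4.3

By duality and uniqueness, $\Gamma_{1/2}$ is its own reflection. The only such curve is the diagonal. On it, $X=P=G/(\lambda+\lambda^{-1})$ and $D=\mathbb E[\lambda^2/(1+\lambda^2)]=1/2$. This gives the formula for $\iota_*$.

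For MVO, the points $(X_i^T,P_i^T)$ are collinear. By Lemma A.1(b), any limiting curve is a line $p=\kappa(x-x_0)$ with $0<\kappa<\infty$. Then $P=\kappa(\lambda G-x_0)/(1+\kappa\lambda^2)$ and $\mathbb E[X]=\gamma x_0$. By (A.5), $u_2$ has the sign of $x_0$. The target constraint $\mathbb E[X]+\theta u_2=0$ forces $x_0=0$, and $D=1/2$ forces $\kappa=1$.

For an interior spectral measure and arbitrary targets, every limiting score is bounded, by (A.7). If no $\delta$ as stated existed, some subsequence of its portfolios would have $\iota\to\iota_*$. The limiting curve would be the diagonal, whose score is unbounded. This is a contradiction. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5.1(a) and (b)

Let $\ell=(1/\lambda_i)_{i\le T}$ and $\beta=(\xi,v_\perp)$, and let $e$ be the first basis vector of $\mathbb R^{N-1}$. By (A.1),
$$
y:=\Lambda^{-1}x(w)=Z_1+B\beta,\qquad B=\theta\ell e^\top+[Z_2,Z_\perp].
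$$
Put $\hat\ell=\ell/|\ell|$, $h=B^\top\hat\ell$ and $\hat h=h/|h|$. The vector $h$ is $\theta|\ell|e$ plus a standard Gaussian vector. Hence
$$
|h|^2/T\xrightarrow{p}\Theta+\gamma,\qquad\hat h^\top e\xrightarrow{p}\sqrt{\Theta/(\Theta+\gamma)} .
$$

Let the columns of $U$ be an orthonormal basis of $h^\perp$, and write $\beta=\alpha\hat h+U\chi$. Then $B\hat h=|h|\hat\ell+c$ and $BU=C$. Given $(\Lambda,h)$, the vector $c$ and the columns of $C$ are independent standard Gaussian vectors in $\ell^\perp$. Let $\Pi$ project $\mathbb R^T$ onto the orthogonal complement of the column space of $C$.

The affine space of return vectors is determined by $\mathcal F=\sigma(\Lambda,h,\Pi,\Pi Z_1,\Pi c)$. For an equivariant rule, $y$ and $\alpha$ are therefore $\mathcal F$-measurable. With $C^+$ the pseudoinverse, $\chi=C^+(y-Z_1-\alpha c)$. Given $\mathcal F$ and $C$, it follows that
$$
\chi\sim\mathsf N\big(C^+y,\ (1+\alpha^2)(C^\top C)^{-1}\big).
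$$
The inverse Wishart matrix $(C^\top C)^{-1}$ has trace tending to $\gamma/(1-\gamma)$ and operator norm $O_p(1/T)$. By Anderson's inequality, a nonzero mean can only make $|\chi|$ stochastically larger. Thus
$$
s^2=1+\alpha^2+|\chi|^2\ge(1+\alpha^2)\Big(\frac1{1-\gamma}+o_p(1)\Big),
\tag{C.1}
$$
with equality if $C^+y=0$.

Multiplying $C$ on the right by an orthogonal matrix preserves both its law and $\mathcal F$. So $\chi$ is rotationally invariant given $\mathcal F$, and
$$
\xi=e^\top\beta=\alpha\sqrt{\Theta/(\Theta+\gamma)}+o_p(s).
\tag{C.2}
$$
Since $s_0$ is Lipschitz, (C.1) and (C.2) prove (a).

For (b), note that $G$ and $1/\lambda$ are orthogonal in $L^2$. Bessel's inequality for $\lambda P$ gives
$$
V(\Gamma)\ge\gamma^2+\mathbb E[P]^2/\mathbb E[\lambda^{-2}].
$$
By (3.1), this is the inequality $s\ge s_0(\xi)$. Equality holds exactly when $\lambda P=\gamma G+\eta/\lambda$ for a constant $\eta$. In that case, for almost every $\lambda$, the curve contains a whole line of slope $\gamma/((1-\gamma)\lambda^2)$. This forces $\lambda$ to be constant. If $\lambda$ is constant, the line with $\eta=-\gamma\lambda^2\xi/(\theta s_0(\xi))$ satisfies (3.1) at $(\xi,s_0(\xi))$. ∎

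### C.2 An Efficient Equivariant Rule

First suppose the radii are known. For a constant $\nu_1$, let $x^*=\Lambda y^*$ minimize $\Psi(x)=\|\Lambda^{-1}(x-\nu_1\mathbf 1)\|^2$ over all vectors $x(w)$. This choice is $\mathcal F$-measurable, and
$$
y^*=\Pi(Z_1+\alpha c)+\alpha|h|\hat\ell,\qquad C^+y^*=0 .
$$
Here $\alpha$ minimizes a quadratic whose coefficients converge to those of
$$
(1-\gamma)(1+\alpha^2)+\big(\alpha\sqrt{\Theta+\gamma}-\nu_1\sqrt{\mathbb E[\lambda^{-2}]}\big)^2 .
$$
So $\alpha\xrightarrow{p}\alpha_0=\nu_1\sqrt{(\Theta+\gamma)\mathbb E[\lambda^{-2}]}/(1+\Theta)$. By (C.1) and (C.2), we can choose $\nu_1$ so that this portfolio converges to any prescribed point $(\xi,s_0(\xi))$. Its sample mean is $\alpha|h|/|\ell|+o_p(1)$, which tends to
$$
\nu:=\alpha_0\sqrt{(\Theta+\gamma)/\mathbb E[\lambda^{-2}]} .
$$

We now estimate the radii from the feasible set of (2.1) alone. Let $\mathcal A=\{x(w):\overline{x(w)}=\nu\}$, with direction space $L=\operatorname{col}(\Lambda B)\cap\mathbf 1^\perp$. Define
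$$
\hat\lambda_i^2=\max_{x\in L\setminus\{0\}}\frac{x_i^2}{\sum_{k\ne i}x_k^2},\qquad
\hat x(\mathcal A)=\operatorname*{argmin}_{x\in\mathcal A}\sum_i\frac{(x_i-\nu_1)^2}{\hat\lambda_i^2}.
$$
This rule depends only on $\mathcal A$ and commutes with permutations of the coordinates.

**Lemma C.1.** *The portfolio corresponding to $\hat x(\mathcal A)$ converges in probability to $(\xi,s_0(\xi))$. The same holds uniformly for all points of $\mathcal A$ within Euclidean distance one of $\hat x(\mathcal A)$.*

*Proof.* The rows of $\Lambda B$ are $a_i=\theta e+\lambda_i\zeta_i$, with $\zeta_i$ standard Gaussian. Put $S=\sum_ka_ka_k^\top$ and $S_i=S-a_ia_i^\top$. All estimates below are uniform in $i$.

Choose $\delta>0$ with $\mathbb P(\lambda\ge\delta)>\gamma$. Keep the rows $k\ne i$ of $B$ with $\lambda_k\ge\delta$, and project out the corresponding part of $\ell$. What remains is a standard Gaussian matrix with aspect ratio bounded away from one. Its least singular value is of order $\sqrt T$, except with exponentially small probability. Hence the inverses of $S_i$, $S$ and $B^\top B$ have operator norm $O_p(1/T)$.

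The trace of $S^{-1}$ is at least $(N-1)^2/\operatorname{tr}S$, so it is bounded away from zero in probability. Also $0\le\operatorname{tr}S_i^{-1}-\operatorname{tr}S^{-1}\le\|S_i^{-1}\|_{\rm op}$. Concentration of Gaussian quadratic forms and $\max_i\lambda_i^{-1}=o(\sqrt T)$ now give
$$
n_i:=a_i^\top S_i^{-1}a_i/\lambda_i^2=\operatorname{tr}S^{-1}+o_p(1).
$$

Over all of $\operatorname{col}(\Lambda B)$, the ratio defining $\hat\lambda_i^2$ has maximum $\lambda_i^2n_i$. It is attained at $x=\Lambda BS_i^{-1}a_i/\lambda_i$, for which $x_i=\lambda_in_i$ and $\sum_{k\ne i}x_k^2=n_i$. The vector $m_i=S_i^{-1}\sum_{k\ne i}a_k$ is independent of $\zeta_i$, and $|m_i|^2\le T\|S_i^{-1}\|_{\rm op}$. Thus
$$
\sum_kx_k=\lambda_in_i+m_i^\top(\zeta_i+\theta e/\lambda_i)=o_p(\sqrt T).
$$
The vector $x^0=\Lambda Be$ has average $\theta+o_p(1)$, norm $|x^0|=O_p(\sqrt T)$, and $x^0_i/\lambda_i=o_p(\sqrt T)$. Subtracting an $o_p(T^{-1/2})$ multiple of $x^0$ moves $x$ into $L$ and changes the ratio by a factor $1+o_p(1)$. Therefore
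$$
\hat\lambda_i^2=(1+o_p(1))\,\lambda_i^2\operatorname{tr}S^{-1}.
$$

Adding an $o_p(1)$ multiple of $x^0$ moves $x^*$ into $\mathcal A$. So $\Psi(\hat x)\le\Psi(x^*)+o_p(1)$. By Pythagoras' theorem, $\|\Lambda^{-1}(\hat x-x^*)\|=o_p(1)$. The bound on $(B^\top B)^{-1}$ shows that the two vectors $\beta$ differ by $o_p(1)$. The last assertion follows from the bound on $S^{-1}$. ∎

### C.3 Proof of Theorem 5.1(c)

We use the following case of Falconer's (1986) theorem on prescribed projections. Let $1\le k<n$, and let $\mathcal U$ be a Borel set of $k$-dimensional subspaces of $\mathbb R^n$. Then there is a Borel set $E\subset\mathbb R^n$ whose orthogonal projection onto $L^\perp$ has positive $(n-k)$-dimensional measure for almost every $L\in\mathcal U$, and measure zero for almost every $L\notin\mathcal U$.

Let $\tilde E$ be the union of the translates of $E$ by a countable dense set. Almost every $k$-dimensional affine space with direction outside $\mathcal U$ misses $\tilde E$. Almost every one with direction in $\mathcal U$ meets $\tilde E$ in a dense subset.

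To prove the second statement, fix a direction $L$ along which $E$ has a projection of positive measure, a point $a\in L$, and $r>0$. Some piece of $E$ of diameter less than $r$ also has a projection of positive measure. Keep those translates of this piece whose projection onto $L$ lies within $2r$ of $a$. Their projections onto $L^\perp$ form a dense family of translates of one set of positive measure. By the Lebesgue density theorem, they cover almost all of $L^\perp$. Now take countably many $a$ and $r$. The sets of affine spaces involved are analytic, so Fubini's theorem applies.

**Lemma C.2.** *Fix $T>N\ge3$ and $\varepsilon>0$. There is a compact, permutation-invariant subset $K$ of $\mathbb H=\{x:\bar x=\nu\}$ such that, with probability at least $1-\varepsilon$, the set $\mathcal A\cap K$ is nonempty and lies within $\varepsilon$ of $\hat x(\mathcal A)$.*

*Proof.* The space $\mathcal A$ is the intersection of $\mathbb H$ with the affine hull of $N$ points having a positive joint density. Rigid motions of $\mathbb H$ preserve the null sets of its law. That law is therefore equivalent to the invariant measure on $(N-2)$-dimensional affine subspaces of $\mathbb H$.

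By Lusin's theorem, $\hat x$ is continuous on a compact family $\mathcal K$ of such spaces with probability greater than $1-\varepsilon$. Adding its permuted copies makes $\mathcal K$ permutation-invariant. By compactness there is a $\delta\in(0,\varepsilon/2)$ with the following property. If $A,A'\in\mathcal K$ have directions within $\delta$ of each other, and $A'$ passes within $\delta$ of $\hat x(A)$, then $|\hat x(A)-\hat x(A')|<\varepsilon/2$.

Partition the directions into finitely many Borel sets $\mathcal U_j$ of diameter less than $\delta$, with associated sets $\tilde E_j\subset\mathbb H$. Let $O_j$ be the union of the open $\delta$-balls around $\hat x(A)$, over all $A\in\mathcal K$ with direction in $\mathcal U_j$. Put
$$
E_0=\bigcup_j(\tilde E_j\cap O_j).
$$
Almost every $A'\in\mathcal K$ with direction in $\mathcal U_j$ meets $\tilde E_j\cap O_j$ and misses every other $\tilde E_{j'}$. So it meets $E_0$, and only within $\varepsilon$ of $\hat x(A')$. Since $\hat x$ commutes with permutations, the same is true of the union of the permuted copies of $E_0$.

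On the event that $\mathcal A$ meets $E_0$, choose a point of the intersection measurably, using the Jankov–von Neumann theorem. By inner regularity, a compact subset of $E_0$ contains this point with probability at least $1-\varepsilon$. Let $K$ be the union of the permuted copies of that compact set. ∎

Apply the lemma with $\varepsilon=1/T$. Almost surely $\mathcal A$ does not contain $\nu\mathbf 1$. So there is a $\delta_T>0$ such that the $\ell_1$-distance between them exceeds $\delta_T$ with probability at least $1-1/T$. Define
$$
\tilde f_T(x)=-\bar x+\frac1{2T}\min\Big\{|x-\bar x\mathbf 1|_1,\ \ \delta_T+\operatorname{dist}_{\ell_1}\big(x-\bar x\mathbf 1+\nu\mathbf 1,\ K\big)\Big\},
$$
and put $f_T(x)=\sigma_g\tilde f_T(x/\sigma_g)$. This function is Lipschitz, law-invariant, strictly risk-averse and cash-additive. It is nonincreasing because $|z-\bar z\mathbf 1|_1\le2T\bar z$ for every $z\ge0$.

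Minimizing $f_T(Rw)$ in (2.1) is the same as minimizing $\tilde f_T$ over $\mathcal A$. With probability at least $1-2/T$, the set of minimizers is exactly $\mathcal A\cap K$, is nonempty, and lies within $1/T$ of $\hat x(\mathcal A)$. Lemma C.1 completes the proof. ∎
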